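# Learning the Same Equilibrium Twice: Replicable RL in Markov Games without the Curse of Multiagents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *replicable* equilibrium learning: two training runs that share a random seed but collect independent data must output the same equilibrium with probability $1-\rho$. We give online algorithms for Markov coarse correlated equilibria (CCE) and Markov correlated equilibria (CE) in $m$-player general-sum Markov games, either tabular or with independent linear function approximation. They reach accuracy $\epsilon$ in $\widetilde O(\rho^{-2}\epsilon^{-2})$ episodes, times a polynomial in $m$, the horizon $H$ and each player's own problem size.

We also prove that $\Omega(mS^2H^3\rho^{-2}\epsilon^{-2})$ episodes are necessary with $S$ states. Thus our rates in $\rho$ and $\epsilon$ are optimal, and replicability raises the cost of many players from logarithmic to at least linear. In tabular games, a variant attains the linear dependence with a larger power of $1/\epsilon$.

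The main step is to show that Markov equilibria can be learned from $\mathrm{polylog}(1/\epsilon)$ statistical queries whose tolerance is nearly linear in $\epsilon$. This also gives a quantum learner with $\widetilde O(\epsilon^{-1})$ episodes, an $\alpha$-locally private learner with $\widetilde O(\alpha^{-2}\epsilon^{-2})$ episodes, and a learner with error $\widetilde O(\eta)$ under $\eta$-contamination. These rates are optimal as well, and none of the bounds involves the size of the joint action space.

## 1 Introduction

Solutions in multi-agent reinforcement learning (MARL) are rarely unique, and they are not interchangeable. Two optimal policies of a Markov decision process (MDP) have the same value. Two equilibria of a game can have very different values, and players who follow different equilibria are generally not at an equilibrium. Yet sampling noise can decide which one a learner finds. In practice, agents from separate training runs often coordinate poorly (Lanctot et al., 2017; Hu et al., 2020). In theory, the same effect defeats restart-based tests for a change in the environment (Jiang et al., 2024).

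Replicability (Impagliazzo et al., 2022) removes this effect by requiring that, with high probability, the output be determined by the environment and a public seed. It is now well studied in single-agent RL (Eaton et al., 2023; Karbasi et al., 2023; Hopkins et al., 2025).

Games with many players present a new obstacle. Estimating and rounding the model requires samples for every joint action, and there are exponentially many. This is the *curse of multiagents*. Algorithms that avoid the curse run no-regret dynamics for about $\epsilon^{-2}$ rounds, each reacting to the noise in earlier rounds (Jin et al., 2021; Song et al., 2021; Cui et al., 2023). One can stabilize the rounds one at a time, but the cost of doing so is cubic in their number and leads to $\epsilon^{-8}$ episodes. We therefore ask:

> *Can independent training runs select the same equilibrium, at the optimal statistical rate, without the curse of multiagents?*

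We show that they can, and we determine how the cost must grow with the number of players.

### 1.1 Main Contributions and Technical Novelties

**1. Rate-optimal replicable learning of Markov equilibria.** We learn Markov CCE and Markov CE replicably at rate $\rho^{-2}\epsilon^{-2}$, with no simulator or reachability assumption (Theorem 2). To our knowledge, this is the first replicability guarantee for general-sum Markov games.

Our starting point is the idea of Cui et al. (2023). In self-play the opponents are under the learner's control, so one can freeze them, replay a cover of earlier policies, and give each player full-information feedback. We use this control to reduce the whole learning process to a short list of expectations (Theorem 1). Two ingredients are needed.

- **Replaying signed first moments.** Each cover entry stores a policy, a sign function and one moment vector. Replaying the entry gives a linear equation for the current $Q$-function, whatever the opponents and the continuation value are. The final error is nearly linear in the error of each expectation.
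- **Weighting rounds in hindsight at each state.** We replace the no-regret learners at each state by one cutting-plane procedure, which stops after a number of rounds logarithmic in $1/\epsilon$. It works even when the feedback is not consistent with any game, so it accepts optimistic estimates.

**2. The cost of many players.** Without replicability, tabular games can be learned with logarithmic dependence on $m$. With replicability, the dependence is $\widetilde\Theta(m)$ when the other parameters are fixed (Theorems 3 and 4).

**3. Quantum, private and robust learning.** The same queries can be answered in three other access models, each at its optimal rate (Theorem 5). In particular, quantum access gives a quadratic speedup in $\epsilon$ for many-player Markov games.

| Result | Model | Setting | Complexity |
|---|---|---|---|
| Cui et al. (2023); Wang et al. (2023) | tabular game | not replicable | $H^6S^2A\epsilon^{-2}$ |
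| Hopkins et al. (2025) | tabular MDP | replicable | $S^2A$, other parameters fixed |
| Li et al. (2025) | normal-form game | quantum | $m\sqrt A\,\epsilon^{-2.5}$ |
| **Theorem 2** | linear game | replicable | $m^9H^{10}d^{14}\rho^{-2}\epsilon^{-2}$ |
| **Theorem 3** | tabular game | replicable | $m\min\{mA,H^4\epsilon^{-2}\}^3H^{10}S^8A^3\rho^{-2}\epsilon^{-2}$ |
| **Theorem 4** | tabular game | replicable | $\Omega(mS^2H^3\rho^{-2}\epsilon^{-2})$ |
| **Theorem 5** | linear game | quantum | $m^3H^4d^{5.5}\epsilon^{-1}$ |
| **Theorem 5** | linear game | locally private | $m^3H^6d^8\alpha^{-2}\epsilon^{-2}$ |

*Table 1. Episodes or oracle calls for an $\epsilon$-CCE, omitting logarithms. Here $A$ is the largest individual number of actions and $d$ is the feature dimension.*

### 1.2 Related Work

**Markov games.** Jin et al. (2021) and Song et al. (2021) avoid the curse with non-Markov policies. Daskalakis et al. (2023) obtain Markov CCE by keeping an exploration policy for each state, as our tabular algorithm does. Cui et al. (2023) and Wang et al. (2023) introduce independent linear approximation, building on policy replay (Agarwal et al., 2020; Zanette and Wainwright, 2022). Dai et al. (2024) sharpen their bounds. None of these works considers replicability.

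**Replicability.** Impagliazzo et al. (2022) answer statistical queries (Kearns, 1998) replicably. Combining Gaussian noise with correlated sampling, as in our Lemma 5, appears in Bun et al. (2023) and Karbasi et al. (2023). Eaton et al. (2025) treat linear MDPs. Our lower bound follows the isoperimetric view of Hopkins et al. (2024), with a direct proof by integration by parts. Hopkins et al. (2025) prove an $\widetilde\Omega(S^2)$ bound for one agent.

**Cutting planes and first moments.** Our stage oracle is a form of the "ellipsoid against hope" method of Papadimitriou and Roughgarden (2008), which rests on Hart and Schmeidler (1989). Its weights are accuracy certificates in the sense of Nemirovski et al. (2010). Feldman et al. (2017) run cutting-plane methods with statistical queries for convex optimization. Chen et al. (2025) show that first moments govern private regression. Zhong et al. (2024) regress on estimated mean features for quantum learning of linear mixture MDPs.

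**Other access models for games.** Li et al. (2025) give quantum algorithms for normal-form CCE and CE that are nearly optimal in $m$ and $A$, but give no speedup in $\epsilon$. Qiao and Wang (2024) study privacy in two-player zero-sum tabular games. Nika et al. (2026) study corrupted offline data under coverage assumptions.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|v\|_M=\sqrt{v^\top Mv}$. The set of distributions on $X$ is $\Delta(X)$, and $\mathrm{proj}_{[a,b]}$ clips to $[a,b]$. The notation $\widetilde O$ hides logarithmic factors. Ties are broken by fixed rules, and $\mathrm{sign}(0)=1$.

## 2 Preliminaries

A Markov game has $m$ players, horizon $H$, a finite state space $\mathcal S$ of size $S$, and action sets $\mathcal A_i$ of size at most $A$. An episode starts at a state $s_1$ drawn from a fixed distribution. At step $h$, the players choose $\mathbf a_h=(a_{h,i})_i$. Their rewards $r_{h,i}\in[0,1]$ and the next state are drawn from an unknown distribution that depends on $(h,s_h,\mathbf a_h)$. The learner controls all players and observes their trajectories.

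**Policies and values.** A Markov joint policy $\pi$ consists of maps $\pi_h:\mathcal S\to\Delta(\prod_i\mathcal A_i)$, with marginals $\pi_{h,i}$. Its value is $V^\pi_{h,i}(s)=\mathbb E_\pi[\sum_{h'\ge h}r_{h',i}\mid s_h=s]$.

**Equilibria.** For CCE, let $\Psi_i$ be the constant maps $\mathcal A_i\to\mathcal A_i$ and set $\chi=1$. For CE, let $\Psi_i$ be all such maps and set $\chi=A$. A modification $\psi$ for player $i$ chooses $\psi_{h,s}\in\Psi_i$ at every $(h,s)$. The policy $\psi\diamond\pi$ applies it to her recommended action.

**Definition 1.** A policy $\pi$ is an *$\epsilon$-equilibrium* (a Markov $\epsilon$-CCE or $\epsilon$-CE, respectively) if
$$\mathrm{Gap}(\pi):=\max_{i,\psi}\ \mathbb E_{s_1}\big[V_{1,i}^{\psi\diamond\pi}(s_1)-V^\pi_{1,i}(s_1)\big]\le\epsilon .$$

**Definition 2.** A learner is *$\rho$-replicable* if, in every game, two runs with the same random seed and independent episodes output the same policy with probability at least $1-\rho$.

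In all upper bounds, $\epsilon,\rho,\delta\in(0,1)$.

## 3 MARL with Statistical Queries

**Definition 3.** A *query of dimension $\ell$* is a policy $\pi$ together with a map $f$ from trajectories to $[-1,1]^\ell$. An answer $z\in[-1,1]^\ell$ is *$\tau$-valid* if $\|z-\mathbb E_\pi f\|_\infty\le\tau$. A query is *scalar* if $\ell=1$.

Valid answers may be adversarial, so their errors cannot be averaged away.

**Independent linear games.** We use the well-specified form of the model of Cui et al. (2023). Player $i$ has known features $\phi_i:\mathcal S\times\mathcal A_i\to\mathbb R^d$ with $\|\phi_i\|_2\le1$. For a one-step product policy $x=(x_j(s))_{j,s}$ and $V:\mathcal S\to[0,H-h]$, let
$$Q^{x,V}_{h,i}(s,a)=\mathbb E\big[r_{h,i}+V(s_{h+1})\mid s_h=s,\ a_{h,i}=a,\ \mathbf a_{h,-i}\sim x_{-i}(s)\big].$$

**Definition 4.** The game is *independent linear* with respect to a policy class $\Pi^{\rm est}$ if, for all $h,i,V$ and $x\in\Pi^{\rm est}$, there is $\theta$ with $\|\theta\|_2\le H\sqrt d$ and $Q^{x,V}_{h,i}=\langle\phi_i,\theta\rangle$.

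We take $\Pi^{\rm est}$ to be the product policies that Algorithm 1 can propose. They depend on the state only through the players' features. As in earlier work, this class depends on the algorithm, and ours differs from that of Cui et al. (2023). In the following cases the assumption holds automatically.

**Example 1 (Tabular games).** Take $\phi_i(s,a)=e_{(s,a)}$ and $d=SA$. Every finite Markov game satisfies Definition 4.

**Example 2 (Exact state abstractions).** Suppose the states fall into $n$ known classes, within which rewards and transitions agree. Indicators of (class, own action) satisfy Definition 4 with $d=nA$, since the proposed policies are constant on each class.

## 4 Algorithms and Analyses for Linear Markov Games

### 4.1 Policy Replay with Signed Moments

Least squares uses second moments. A feature direction of size $\epsilon$ has second moment $\epsilon^2$, so querying the covariance would need too small a tolerance. We use first moments instead. For a policy $\mu$ and a sign function $\sigma$, let
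$$v=\mathbb E_\mu[\sigma(s_h,a_{h,i})\,\phi_i(s_h,a_{h,i})].$$

Follow $\mu$ for $h-1$ steps. At step $h$, let player $i$ draw from $\mu_{h,i}$ while the others independently draw from $x_{-i}$. Call this policy $\mu\circ_{h,i}x$; later actions are irrelevant. The law of $(s_h,a_{h,i})$ is the same as under $\mu$. Hence, if $Q^{x,V}_{h,i}=\langle\phi_i,\theta\rangle$,
$$\mathbb E_{\mu\circ_{h,i}x}\big[\sigma(s_h,a_{h,i})\,(r_{h,i}+V(s_{h+1}))\big]=\langle v,\theta\rangle. \tag{1}$$
The vector $v$ depends on neither $x$ nor $V$. We estimate it once and reuse it whenever they change.

### 4.2 Algorithm

**Stage oracle.** In each round $t\in[T]$, a stage oracle proposes $x^t\in\prod_i\Delta(\mathcal A_i)$ and receives vectors $u_i^t\in\mathbb R^{\mathcal A_i}$. It then outputs weights $\lambda\in\Delta([T])$. It is *$\gamma$-accurate* if
$$\sum_{t}\lambda^t\sum_a x_i^t(a)\big(u_i^t(\psi(a))-u_i^t(a)\big)\le\gamma\qquad\text{for all } i\in[m],\ \psi\in\Psi_i. \tag{2}$$
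No-regret learners achieve this with uniform weights in about $\gamma^{-2}$ rounds. Coordinating the players and choosing the weights afterwards is much faster.

**Proposition 1.** *Suppose each $u_i^t$ has entries in $[-B,B]$ and lies in a known subspace $U_i$ that contains the constants and has dimension at most $k$. Then a deterministic oracle is $\gamma$-accurate for every such feedback sequence, with*
$$T=\big\lceil 3mk\chi\ln(1+2mA^2B/\gamma)\big\rceil .$$

At step $h$ we run one oracle per state $s$ and feed it optimistic estimates $\overline Q^t_{h,i}(s,\cdot)$. From its proposals $x_h^t(s)$ and weights $\lambda_h(s)$, we set
$$\begin{aligned}\pi_h(s)&=\sum_t\lambda^t_h(s)\bigotimes_i x^t_{h,i}(s),\\ \overline V_{h,i}(s)&=\mathrm{proj}_{[0,H+1-h]}\Big(\gamma+\sum_t\lambda_h^t(s)\big\langle x^t_{h,i}(s),\overline Q^t_{h,i}(s,\cdot)\big\rangle\Big).\end{aligned}\tag{3}$$

**Algorithm 1: Policy Replay with Statistical Queries (PReSQ).** The parameters $\tau,\beta,\gamma,T$ are given in Appendix B. Start with empty covers $\Pi_{h,i}$, whose entries are triples $(\mu,\sigma,\hat v)$. Repeat the following *epoch*.

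1. **Set the bonuses.** For all $h,i$, let $\overline V_{H+1,i}=0$ and
$$\Lambda_{h,i}=d\tau^2I+\sum_{(\mu,\sigma,\hat v)\in\Pi_{h,i}}\hat v\hat v^\top,\qquad b_{h,i}=\beta\|\phi_i\|_{\Lambda_{h,i}^{-1}}.$$
2. **Retrain.** For $h=H,\dots,1$, start a new oracle at every state. For $t=1,\dots,T$ and every player $i$:
   - For each $(\mu,\sigma,\hat v)\in\Pi_{h,i}$, query the policy $\mu\circ_{h,i}x_h^t$ with $f=\sigma(s_h,a_{h,i})(r_{h,i}+\overline V_{h+1,i}(s_{h+1}))/H$. Call the answer $z$.
   - Set $\hat\theta^t_{h,i}=H\Lambda_{h,i}^{-1}\sum z\hat v$, summing over the cover.
   - Set $\overline Q^t_{h,i}=\langle\phi_i,\hat\theta^t_{h,i}\rangle+b_{h,i}$ and give $\overline Q^t_{h,i}(s,\cdot)$ to the oracle at $s$.

   After round $T$, define $\pi_h$ and $\overline V_{h,i}$ by (3).
3. **Test the covers.** For all $h,i$ and each vector $w$ of a $\Lambda_{h,i}$-orthonormal basis of $\mathbb R^d$:
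   - Set $\sigma=\mathrm{sign}\langle w,\phi_i\rangle$. Use $d$ scalar queries to get an estimate $\hat v$ of $\mathbb E_\pi[(\sigma\phi_i)(s_h,a_{h,i})]$.
   - If $\|\hat v\|_{\Lambda_{h,i}^{-1}}>1$, add $(\pi,\sigma,\hat v)$ to $\Pi_{h,i}$ and immediately start the next epoch.
4. **Stop.** If nothing was added, output $\pi$.

We do not clip $\overline Q$. This keeps the feedback at $s$ in the span of the coordinates of $\phi_i(s,\cdot)$, the bonus and the constants, so Proposition 1 applies with $k=d+2$. The resulting large range affects $T$ only through a logarithm.

### 4.3 Implementation

States are never enumerated. Given the stored $\hat\theta^t_{h,i}$ and $\Lambda_{h,i}$, the oracle at a state can be rerun whenever that state is visited. The oracle uses all players' estimates, so training is centralized.

Proposition 1 uses centroids of polytopes. Using ellipsoids instead (Appendix A) and grid rounding (Appendix B.3) preserves the rates in $\epsilon$ and $\rho$, at the cost of factors polynomial in $m$ and $A$. That version needs only polynomially many arithmetic operations, square roots and linear programs of polynomial size.

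### 4.4 Guarantees

**Theorem 1.** *Algorithm 1 is deterministic and makes at most $R=\widetilde O(m^3H^2d^3\chi)$ scalar queries, whatever the answers. In an independent linear Markov game, it outputs an $\epsilon$-equilibrium whenever all answers are $\tau$-valid. The tolerance $\tau=\widetilde\Theta(\epsilon H^{-2}d^{-5/2})$ does not depend on $m$, $A$ or $S$.*

**Theorem 2.** *There is a $\rho$-replicable learner that outputs an $\epsilon$-equilibrium of an independent linear Markov game with probability at least $1-\delta$, using*
$$\widetilde O\big(m^9H^{10}d^{14}\chi^3\rho^{-2}\epsilon^{-2}\big)$$
*episodes. With probability at least $1-\rho$, two runs even deploy the same policy in every episode.*

A union bound gives a guarantee for agents that never train together.

**Corollary 1.** *Suppose each player runs this learner on her own copy of the game, with a common seed and replicability parameter $\rho/m$. With probability at least $1-\rho-\delta$, all players obtain the same $\epsilon$-equilibrium.*

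## 5 Optimal Dependence on the Number of Players in the Tabular Case

In a tabular game, the players can share one cover, and one vector query can serve all of them.

**Algorithm 2: Tabular PReSQ.** Let $\tau=\epsilon/(20H^2SA)$ and $\gamma=\epsilon/(2H)$. For each $(h,s)$, keep a policy $\mu^{h,s}$, initially arbitrary, and a number $p_{h,s}$, initially $0$. Repeat the following epoch.

1. **Retrain.** Set $\overline V_{H+1,i}=0$. For $h=H,\dots,1$ and each $s$, run a $\gamma$-accurate stage oracle. In round $t$, query the policy that follows $\mu^{h,s}$ for $h-1$ steps and then plays $x^t_h(s)$, with coordinates
$$f_{i,a}=\mathbf 1\{s_h=s,\ a_{h,i}=a\}\,(r_{h,i}+\overline V_{h+1,i}(s_{h+1}))/H.$$
Given the answer $z$, feed the oracle
$$\overline Q^t_{h,i}(s,a)=\mathrm{proj}_{[0,H]}\left(\frac{H(z_{i,a}+2\tau)}{p_{h,s}\,x^t_{h,i}(a\mid s)}\right),$$
taken to be $H$ if the denominator is zero. Define $\pi_h$ and $\overline V_{h,i}$ by (3).
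2. **Test the cover.** Query $\Pr_\pi(s_h=s)$ for every $(h,s)$. If some answer $z$ exceeds $2p_{h,s}+\tau$, set $(\mu^{h,s},p_{h,s})=(\pi,z)$ and start the next epoch. Otherwise output $\pi$.

We use either Proposition 1 or independent no-regret learners, whichever needs fewer rounds.

**Theorem 3.** *Let $T_0=\chi\min\{mA,\ H^4\epsilon^{-2}\}$. There is a $\rho$-replicable learner that outputs an $\epsilon$-equilibrium of any tabular Markov game with probability at least $1-\delta$, using $\widetilde O(mT_0^3H^{10}S^8A^3\rho^{-2}\epsilon^{-2})$ episodes.*

**Theorem 4.** *Let $m,S,H\ge1$, $\rho,\delta\le1/20$ and $\epsilon\le H/64$. Suppose a $\rho$-replicable learner uses at most $n$ episodes and finds an $\epsilon$-CCE with probability at least $1-\delta$ in every game of this size with two actions per player. Then*
$$n\ge\frac{mS^2H^3}{3072^2\,\rho^2\epsilon^2}.$$

The first term in $T_0$ gives the optimal rate $\rho^{-2}\epsilon^{-2}$. The second gives the optimal dependence on $m$. The vector rounding behind Theorem 3 is not computationally efficient, and efficient rounding costs a further factor $mA$.

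## 6 Quantum, Private and Robust Learning of Markov Equilibria

We consider three more ways of accessing the game.

- **Quantum episodes.** Rewards take finitely many values. An episode is one application of a unitary that prepares $\sum_\omega\sqrt{\Pr_\pi(\omega)}\,|\omega\rangle$ over trajectories $\omega$, or of its inverse, possibly controlled. It is obtained by composing quantum policy, reward and transition oracles, as in Zhong et al. (2024).
- **Local privacy.** The learner sees each trajectory only through a randomizer of its choice. The probability of any output may vary by a factor of at most $e^\alpha$ across trajectories, where $\alpha\le1$.
- **Contamination.** Each trajectory is selected independently with probability $\eta$. An adversary replaces the selected trajectories arbitrarily.

**Theorem 5.** *In an independent linear Markov game, an $\epsilon$-equilibrium can be learned with probability at least $1-\delta$:*

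1. *from $\widetilde O(m^3H^4d^{11/2}\chi\,\epsilon^{-1})$ quantum episodes;*
2. *from $\widetilde O(m^3H^6d^8\chi\,\alpha^{-2}\epsilon^{-2})$ locally private episodes, each releasing one bit;*
3. *from $\widetilde O(m^3H^6d^8\chi\,\epsilon^{-2})$ contaminated episodes, if $\eta\le\tau/8=\widetilde\Theta(\epsilon H^{-2}d^{-5/2})$.*

*Conversely, for $\epsilon\le1/8$ and $\delta\le1/3$, the three models require $\Omega(\epsilon^{-1})$ episodes, $\Omega(\alpha^{-2}\epsilon^{-2})$ episodes, and $\eta\le2\epsilon$, respectively.*

The tolerated contamination does not shrink with the number of players.

**Corollary 2.** *An $\epsilon$-equilibrium of a normal-form game can be found with high probability from $\widetilde O(m^2A^2\chi/\epsilon)$ calls to a quantum payoff oracle.*

For CCE, this improves the $\widetilde O(m\sqrt A\,\epsilon^{-2.5})$ bound of Li et al. (2025) once $\epsilon\ll m^{-2/3}A^{-1}$.

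## 7 Conclusion

Control over the opponents reduces equilibrium learning to a short sequence of expectations. Independent runs can therefore agree on an equilibrium at the optimal rate, without enumerating joint actions. Three questions remain.

1. **Joint optimality.** We attain $\epsilon^{-2}$ and linear dependence on $m$ with different oracles. We do not know whether one algorithm can attain both.
2. **Smaller polynomials.** Our exponents in $S$, $d$ and $H$ are far from the lower bound.
3. **Decentralization.** Our fast oracle couples the players. It is open whether these rates are possible without exchanging value estimates.

## Appendix A. Properties of the Stage Oracle

**Proof of Proposition 1.** Define the vector $g(x,u)$ by
$$g_{i,a'}=u_i(a')-\langle x_i,u_i\rangle\quad\text{(CCE)},\qquad g_{i,a,a'}=x_i(a)\big(u_i(a')-u_i(a)\big)\quad\text{(CE)}.$$
It has $M\le mA^2$ coordinates. Let $\mathcal Y=[0,1]^M$. We use three facts.

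(i) For each $i$ and $\psi$, the left side of (2) equals $\sum_t\lambda^t\langle y,g(x^t,u^t)\rangle$ for a vertex $y$ of $\mathcal Y$. For CCE, $y$ indicates $(i,a')$, where $a'$ is the value of $\psi$. For CE, it indicates the triples $(i,a,\psi(a))$.

(ii) Each block of $g$, viewed as a function of $a'$, lies in $U_i$. So $g$ lies in a known subspace $W$ of dimension $D\le mk\chi$. Also $|\langle y,g\rangle|\le G:=2mA^2B$ on $\mathcal Y$.

(iii) For each $y\in\mathcal Y$ there is $x(y)$ such that $\langle y,g(x(y),u)\rangle=0$ for every $u$. For CCE, take $x_i(a')\propto y_{i,a'}$, or the uniform distribution if that block is zero. For CE, the coefficient of $u_i(a')$ in $\langle y,g\rangle$ is
$$\sum_ax_i(a)y_{i,a,a'}-x_i(a')\sum_ay_{i,a',a}.$$
It vanishes when $x_i$ is stationary for the chain that moves from $a$ to $a'\ne a$ with probability $y_{i,a,a'}/A$.

*The oracle.* Let $Z_1$ be the orthogonal projection of $\mathcal Y$ onto $W$. It has positive volume in $W$. In round $t$, choose $y^t\in\mathcal Y$ that projects to the centroid $z^t$ of $Z_t$, and propose $x^t=x(y^t)$. With $g^t=g(x^t,u^t)$, set
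$$Z_{t+1}=\{z\in Z_t:\langle z,g^t\rangle\ge0\}.$$
Finally, output a minimizer $\lambda$ in
$$\nu:=\min_{\lambda\in\Delta([T])}\max_{y\in\mathcal Y}\sum_t\lambda^t\langle y,g^t\rangle=\max_{z\in Z_1}\min_t\langle z,g^t\rangle .$$
The equality uses the minimax theorem and $g^t\in W$.

*Accuracy.* By (i), it suffices to show $\nu\le\gamma$. Suppose $\nu>\gamma$, and let $z^*$ attain the maximum. Then no $g^t$ is zero. By (ii) and (iii), $\langle z^t,g^t\rangle=\langle y^t,g^t\rangle=0$, so every cut passes through the centroid. Lemma 6 gives
$$\mathrm{vol}(Z_{T+1})\le(1-1/e)^T\,\mathrm{vol}(Z_1).$$

Let $\kappa=\gamma/(\gamma+G)$. Every $z\in(1-\kappa)z^*+\kappa Z_1$ lies in $Z_1$ and satisfies $\langle z,g^t\rangle\ge(1-\kappa)\gamma-\kappa G=0$ for all $t$. Hence $\mathrm{vol}(Z_{T+1})\ge\kappa^D\,\mathrm{vol}(Z_1)$. But $(1-1/e)^T<e^{-T/3}\le\kappa^D$ by the choice of $T$, a contradiction. ∎

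**Ellipsoid version.** Work in $\mathbb R^M$, starting from the ball circumscribing $\mathcal Y$. If the current center is outside $\mathcal Y$, cut along a violated coordinate without using a round. Otherwise use the center as $y^t$ and cut with $g^t$, stopping if $g^t=0$. By Lemma 6, after $O(M^2\log(M/\kappa))$ cuts the volume is below $\kappa^M$, and the same argument applies. Unused rounds get weight zero.

## Appendix B. Proofs for Section 4

The parameters of Algorithm 1 are as follows.

- $J=4d\log_2(2/\tau)$, where $\tau$ is the largest number in $\{\frac12,\frac14,\dots\}$ with $24H^2d^2\tau\sqrt J\le\epsilon$.
- $\beta=3Hd\tau\sqrt J$ and $\gamma=\epsilon/(2H)$.
- $T$ is given by Proposition 1 with $k=d+2$ and $B=4H\sqrt{dJ}/\tau$.

### B.1 Optimism

The next lemma applies to an epoch of either algorithm. Write $Q^t_{h,i}=Q_{h,i}^{x_h^t,\overline V_{h+1,i}}$ and
$$E_{h,i}(s)=\sum_t\lambda^t_h(s)\big\langle x^t_{h,i}(s),\ \overline Q^t_{h,i}(s,\cdot)-Q^t_{h,i}(s,\cdot)\big\rangle .$$

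**Lemma 1.** *If all oracles are $\gamma$-accurate and $\overline Q^t_{h,i}\ge Q^t_{h,i}$ everywhere, then*
$$\mathrm{Gap}(\pi)\le H\gamma+\max_i\sum_h\mathbb E_\pi[E_{h,i}(s_h)].$$

**Proof.** Fix $i$ and a modification $\psi$. We show $V^{\psi\diamond\pi}_{h,i}\le\overline V_{h,i}$ by backward induction. Both sides vanish at $H+1$. At step $h$,
$$\begin{aligned}V^{\psi\diamond\pi}_{h,i}(s)&\le\sum_t\lambda_h^t(s)\sum_ax^t_{h,i}(a\mid s)\,Q^t_{h,i}(s,\psi_{h,s}(a))\\ &\le\gamma+\sum_t\lambda_h^t(s)\big\langle x^t_{h,i}(s),\overline Q^t_{h,i}(s,\cdot)\big\rangle .\end{aligned}$$
The first line uses the induction hypothesis and the product form of each $x_h^t(s)$. The second uses $Q\le\overline Q$ and (2). The left side lies in $[0,H+1-h]$, so the inequality survives the projection in (3).

The quantity projected in (3) is nonnegative, so projection can only decrease it. Therefore
$$\overline V_{h,i}(s)\le\gamma+E_{h,i}(s)+\mathbb E_\pi\big[r_{h,i}+\overline V_{h+1,i}(s_{h+1})\mid s_h=s\big].$$
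Summing along $\pi$ bounds $\mathbb E[\overline V_{1,i}(s_1)-V^\pi_{1,i}(s_1)]$ by $H\gamma+\sum_h\mathbb E_\pi E_{h,i}(s_h)$. ∎

### B.2 Proof of Theorem 1

We drop the indices $h,i$ where possible.

**Lemma 2.** *For arbitrary answers, each cover has at most $J$ entries and $|\overline Q^t|\le B$.*

**Proof.** An insertion multiplies $\det\Lambda$ by $1+\|\hat v\|^2_{\Lambda^{-1}}>2$. Answers lie in $[-1,1]$, so $\|\hat v\|_2^2\le d$. If the cover has $j$ entries, the trace bound on the determinant gives
$$2^j\le\big(1+j/(d\tau^2)\big)^d.$$
With $u=j/d$, we get $2^u\le(1+u)/\tau^2\le2\cdot2^{u/2}/\tau^2$. Thus $u\le4\log_2(2/\tau)$, that is, $j\le J$.

Next, $\hat\theta^t$ minimizes $d\tau^2\|\theta\|_2^2+\sum(\langle\hat v,\theta\rangle-Hz)^2$. Comparing with $\theta=0$ gives $\|\hat\theta^t\|_2\le H\sqrt J/(\tau\sqrt d)$. Also $b\le\beta/(\tau\sqrt d)=3H\sqrt{dJ}$. The sum of these bounds is at most $B$. ∎

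Hence Proposition 1 applies at every state.

**Lemma 3.** *If all answers are $\tau$-valid, then $Q^t\le\overline Q^t\le Q^t+2b$ everywhere.*

**Proof.** Write $Q^t=\langle\phi,\theta\rangle$ with $\|\theta\|_2\le H\sqrt d$. The $j$-th cover entry satisfies $\|\hat v_j-v_j\|_2\le\tau\sqrt d$. By (1), $Hz_j=\langle\hat v_j,\theta\rangle+e_j$, where
$$|e_j|\le H\tau+Hd\tau\le2Hd\tau.$$
It follows that $\hat\theta^t-\theta=\Lambda^{-1}\big(\sum_je_j\hat v_j-d\tau^2\theta\big)$.

Since $\Lambda\succeq\sum_j\hat v_j\hat v_j^\top$, we have $\|\sum_je_j\hat v_j\|_{\Lambda^{-1}}\le\|e\|_2\le2Hd\tau\sqrt J$. Since $\Lambda\succeq d\tau^2I$, we have $\|d\tau^2\theta\|_{\Lambda^{-1}}\le Hd\tau$. So $\|\hat\theta^t-\theta\|_\Lambda\le\beta$, and Cauchy–Schwarz gives $|\langle\phi,\hat\theta^t-\theta\rangle|\le b$. ∎

**Lemma 4.** *If all answers are $\tau$-valid, the output satisfies $\mathbb E_\pi\|\phi_i(s_h,a_{h,i})\|_{\Lambda_{h,i}^{-1}}\le2d$ for all $h,i$.*

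**Proof.** Each basis vector $w$ has $\|w\|_\Lambda=1$, and so $\|w\|_2\le1/(\tau\sqrt d)$. Let $v=\mathbb E_\pi[\mathrm{sign}\langle w,\phi\rangle\,\phi]$, with estimate $\hat v$. No entry was added in the last epoch, so
$$\mathbb E_\pi|\langle w,\phi\rangle|=\langle w,v\rangle\le\|w\|_\Lambda\|\hat v\|_{\Lambda^{-1}}+\|w\|_2\|v-\hat v\|_2\le2 .$$
Finally, $\sum_www^\top=\Lambda^{-1}$ implies $\|\phi\|_{\Lambda^{-1}}\le\sum_w|\langle w,\phi\rangle|$. ∎

**Proof of Theorem 1.** By Lemma 2 there are at most $mHJ+1$ epochs. Each makes at most $mH(TJ+d^2)$ queries. Since $J=\widetilde O(d)$ and $T=\widetilde O(md\chi)$, the query bound follows.

With valid answers, Lemmas 3 and 4 give $\mathbb E_\pi E_{h,i}(s_h)\le2\,\mathbb E_\pi b_{h,i}(s_h,a_{h,i})\le4d\beta$. By Lemma 1,
$$\mathrm{Gap}(\pi)\le H\gamma+4Hd\beta=\epsilon/2+12H^2d^2\tau\sqrt J\le\epsilon .\qquad∎$$

### B.3 Proof of Theorem 2

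**Lemma 5.** *Suppose a deterministic algorithm always makes at most $R$ queries, each of dimension at most $\ell$. Let $L=\ln(4R\ell/\delta)$. Its queries can be answered with $n=\lceil16\ell R^2L/(\rho\tau)^2\rceil$ episodes each, so that:*

1. *all answers are $\tau$-valid with probability at least $1-\delta$;*
2. *two runs with the same seed get identical answers with probability at least $1-\rho$.*

**Proof.** Pad each query to dimension $\ell$. Let $\bar f$ be its empirical mean over $n$ fresh episodes, and let $p$ be the density of $\mathcal N(\bar f,\varsigma^2I)$ with $\varsigma=\tau/\sqrt{8L}$.

We use the Poisson coupling (see Angel and Spinka, 2019). For each query, the seed supplies an independent unit-rate Poisson process of points $(z,y,t)\in\mathbb R^\ell\times\mathbb R_+\times\mathbb R_+$. Among the points with $y\le p(z)$, take the one with the smallest $t$. Its coordinate $z$ has density $p$. Return $z$ clipped to $[-1,1]^\ell$.

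*Validity.* In each coordinate, the sampling error exceeds $\tau/2$ with probability at most $2e^{-n\tau^2/8}\le2e^{-L}$. The Gaussian noise exceeds $\tau/2$ in absolute value with probability at most $2e^{-L}$. A union bound gives failure probability at most $4R\ell e^{-L}=\delta$.

*Agreement.* Suppose two runs agree so far. They then make the same query and form densities $p,p'$. The earliest point under the graph of $\max(p,p')$ also lies under $\min(p,p')$ with probability
$$\frac{1-\mathrm{TV}(p,p')}{1+\mathrm{TV}(p,p')}\ge1-2\,\mathrm{TV}(p,p').$$
In that case the answers agree. Pinsker's inequality gives $2\,\mathrm{TV}(p,p')\le\|\bar f-\bar f'\|_2/\varsigma$, whose expectation is at most $\sqrt{2\ell/n}/\varsigma\le\rho/R$. Sum over the $R$ possible positions of the first disagreement. ∎

**Proof of Theorem 2.** Apply Lemma 5 to Algorithm 1 with $\ell=1$. It uses $\widetilde O(R^3\rho^{-2}\tau^{-2})$ episodes, and Theorem 1 gives the stated bound and correctness. Identical answers produce identical queries, deployed policies and outputs. ∎

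**Grid rounding.** For efficiency, one can instead round each coordinate of $\bar f$ to a grid of spacing $\tau$ with a shared uniform offset (Impagliazzo et al., 2022). This adds error at most $\tau/2$. Two runs then disagree on a query with probability at most $\mathbb E\|\bar f-\bar f'\|_1/\tau\le\ell\sqrt{2/n}/\tau$. So Lemma 5 holds with $n$ multiplied by $\ell$.

## Appendix C. Proofs for Section 5

### C.1 Proof of Theorem 3

*Number of queries.* Each update more than doubles $p_{h,s}+\tau$, which stays in $[\tau,1+\tau]$. So there are at most $SH\log_2(2/\tau)+1$ epochs, for arbitrary answers. Each epoch makes at most $SH(T+1)$ queries of dimension at most $mA$.

Proposition 1 with $k=A$ and $B=H$ gives $T=\widetilde O(mA\chi)$. Lemma 7 gives $T=\widetilde O(\chi H^2/\gamma^2)$ with uniform weights. Taking the smaller, the number of queries is $R=\widetilde O(S^2H^2T_0)$.

*Correctness.* Suppose all answers are valid. Fix $h,s,t,i,a$, and write $p=p_{h,s}$, $x=x^t_{h,i}(a\mid s)$ and $Q=Q^t_{h,i}(s,a)$. If $px=0$, then $\overline Q=H\ge Q$. Otherwise $p$ is within $\tau$ of $\Pr_{\mu^{h,s}}(s_h=s)$, and
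$$\mathbb Ef_{i,a}=\Pr\nolimits_{\mu^{h,s}}(s_h=s)\,xQ/H.$$
Thus $|z_{i,a}-pxQ/H|\le2\tau$, which gives $Q\le\overline Q\le Q+4H\tau/(px)$.

It follows that $E_{h,i}(s)\le H$ and $p_{h,s}E_{h,i}(s)\le4HA\tau$. At termination $\Pr_\pi(s_h=s)\le2p_{h,s}+2\tau$, so
$$\Pr\nolimits_\pi(s_h=s)\,E_{h,i}(s)\le8HA\tau+2H\tau\le10HA\tau .$$
Lemma 1 yields $\mathrm{Gap}(\pi)\le H\gamma+10H^2SA\tau=\epsilon$.

*Replicability.* Lemma 5 with $\ell=mA$ uses $\widetilde O(mAR^3\rho^{-2}\tau^{-2})$ episodes, which is the stated bound. ∎

### C.2 Proof of Theorem 4

**The games.** At every step, the state is uniform on $\mathcal S$, independently of the past and of the actions. Actions are $\pm1$. There is one coin for each index $c=(h,s,i)$, so there are $N=mSH$ coins. Coin $c$ takes values $\pm1$ with mean $p_c\in[-\Gamma,\Gamma]$, where $\Gamma=32\epsilon/H\le1/2$. When player $i$ plays $a$ at $(h,s)$, her coin is tossed independently, giving $X$, and she receives $(1+aX)/2$.

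The states and tosses do not depend on the actions. We may therefore regard the output as a randomized function of the seed $\xi$ and the states and tosses of $n$ episodes.

Let $Y_c=1$ if the output has player $i$ play $+1$ at $(h,s)$ with probability at least $1/2$, and let $Y_c=-1$ otherwise. For $y\in\{\pm1\}^N$, put
$$q_y(p,\xi)=\Pr\nolimits_p(Y=y\mid\xi),\qquad q^*=\max_yq_y .$$
Each $q_y$ is a polynomial in $p$.

**Step 1: accuracy.** If $Y_c\ne\mathrm{sign}(p_c)$, player $i$ gains at least $|p_c|/(2S)$ by correcting her action at $(h,s)$. These gains add over $(h,s)$. Summing over players, an $\epsilon$-CCE satisfies
$$\sum_c|p_c|\,\mathbf 1\{Y_c\ne\mathrm{sign}(p_c)\}\le2mS\epsilon=2N\epsilon/H .$$
Hence, for every $p$,
$$\mathbb E\langle p,Y\rangle\ge(1-2\delta)\|p\|_1-4N\epsilon/H. \tag{4}$$

**Step 2: replicability.** Given $\xi$, two runs produce different $Y$ with probability $1-\sum_yq_y^2\ge1-q^*$. So for every $p$,
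$$\mathbb E_\xi[1-q^*]\le\rho,\qquad\Pr\nolimits_\xi(q^*<3/4)\le4\rho. \tag{5}$$

**Step 3: smoothness.** The score of the data with respect to $p$ has mean zero and diagonal covariance, with entries $n/(S(1-p_c^2))\le4n/(3S)$. For a unit vector $u$, the derivative $\langle u,\nabla q_y\rangle$ is the covariance between $\mathbf 1\{Y=y\}$ and the score in direction $u$. An indicator has variance at most $1/4$, so Cauchy–Schwarz gives
$$\|\nabla_pq_y\|_2\le\sqrt{n/S}. \tag{6}$$

**Step 4: a smoothed most likely output.** Fix a nondecreasing $C^1$ function $\zeta$ with $\zeta=0$ on $[0,1/2]$, $\zeta=1$ on $[3/4,1]$ and $\zeta'\le6$. Define
$$F(p,\xi)=\sum_y\zeta(q_y(p,\xi))\,y .$$
At most one term is nonzero.

If $q^*\ge3/4$, then $F$ is the most likely value of $Y$, and $\|F-\mathbb E_p[Y\mid\xi]\|_\infty\le2(1-q^*)$. Otherwise this distance is at most $2\le8(1-q^*)$. By (4) and (5),
$$\mathbb E_\xi\langle p,F\rangle\ge(1-2\delta-8\rho)\|p\|_1-4N\epsilon/H\ge\tfrac12\|p\|_1-N\Gamma/8 .$$
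Now draw $p$ uniformly from $[-\Gamma,\Gamma]^N$. Since $\mathbb E\|p\|_1=N\Gamma/2$,
$$\mathbb E\langle p,F\rangle\ge N\Gamma/8. \tag{7}$$

**Step 5: integration by parts.** The function $\Gamma^2-p_c^2$ vanishes at $p_c=\pm\Gamma$. Integrating by parts in each coordinate gives
$$\mathbb E\langle p,F\rangle=\mathbb E\sum_c\frac{\Gamma^2-p_c^2}{2}\,\partial_cF_c=\mathbb E\sum_y\zeta'(q_y)\sum_c\frac{\Gamma^2-p_c^2}{2}\,y_c\,\partial_cq_y .$$
At most one $y$ contributes, and only when $q^*<3/4$. By Cauchy–Schwarz and (6), the inner sum is at most $\frac{\Gamma^2}{2}\sqrt{Nn/S}$. By (5),
$$\mathbb E\langle p,F\rangle\le12\rho\,\Gamma^2\sqrt{Nn/S}.$$
Comparing with (7) gives $n\ge NS/(96\rho\Gamma)^2=mS^2H^3/(3072\rho\epsilon)^2$. ∎

## Appendix D. Proofs for Section 6

**Upper bounds in Theorem 5.** By Theorem 1, it suffices to answer each of $R$ scalar queries $\tau$-validly, with conditional failure probability at most $\delta/R$. We use fresh episodes for each query and clip the answer to $[-1,1]$.

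1. Lemma 8 uses $O(\tau^{-1}\log(2R/\delta))$ quantum episodes.
2. Following the local simulation of statistical queries (Kasiviswanathan et al., 2011), each episode releases a bit in $\{\pm1\}$ with mean $\tanh(\alpha/2)f$. Both outcomes have probability between $1/(1+e^\alpha)$ and $e^\alpha/(1+e^\alpha)$, so the bit is private. Divide the average bit by $\tanh(\alpha/2)\ge\alpha/3$. By Hoeffding's inequality, $O((\alpha\tau)^{-2}\log(2R/\delta))$ episodes suffice.
3. Use $O(\tau^{-2}\log(2R/\delta))$ episodes. By Hoeffding's inequality, the mean before replacement is within $\tau/2$ of its expectation, and the replaced fraction is at most $\eta+\tau/8\le\tau/4$. Replacement then moves the mean by at most $\tau/2$.

Multiplying by $R$ gives the three bounds.

**Lower bounds in Theorem 5.** Use the games of Appendix C.2 with $m=S=H=1$ and coin mean $p$. If $|p|>2\epsilon$, any $\epsilon$-CCE reveals the sign of $p$.

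1. Take $p=\pm4\epsilon$ and implement the reward by a rotation of one qubit, controlled by the action. The two episode unitaries differ by $O(\epsilon)$ in operator norm. After $n$ episodes, the purified final states differ by $O(n\epsilon)$. So $n=\Omega(1/\epsilon)$.
2. For $p=\pm4\epsilon$, the trajectory laws are at total variation distance at most $4\epsilon$ under any policy. By Lemma 9 and the chain rule, the transcripts have KL divergence $O(n\alpha^2\epsilon^2)$. Pinsker's inequality gives $n=\Omega(\alpha^{-2}\epsilon^{-2})$.
3. Take $p=\pm\eta$, and replace each selected toss by one with mean $\mp(1-\eta)$. In both games the observed coin is fair. The games are indistinguishable, so learning requires $\eta\le2\epsilon$. ∎

**Proof of Corollary 2.** No cover is needed. Run the oracle of Proposition 1 with $k=A$, $B=2$ and $\gamma=\epsilon/2$. In round $t$, estimate each of the at most $mA$ payoffs $\mathbb E_{\mathbf a_{-i}\sim x^t_{-i}}r_i(a,\mathbf a_{-i})$ within $\epsilon/4$ by Lemma 8. Each state preparation uses $O(1)$ payoff calls. Feed the oracle these estimates plus $\epsilon/4$. Lemma 1 with $H=1$ gives a gap of at most $\epsilon$. The total cost is $\widetilde O(TmA/\epsilon)=\widetilde O(m^2A^2\chi/\epsilon)$. ∎

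## Appendix E. Technical Tools

**Lemma 6** (Grünbaum, 1960, and the standard ellipsoid step). *A hyperplane through the centroid of a convex body leaves at least a $1/e$ fraction of its volume on each side. Half of an ellipsoid in $\mathbb R^M$, cut through its center, lies in an explicitly computable ellipsoid whose volume is at most $e^{-1/(2M+2)}$ times the original volume.*

**Lemma 7** (Freund and Schapire, 1997; Blum and Mansour, 2007). *For any $T$ payoff vectors in $[0,1]^A$ with full-information feedback, there are deterministic rules for choosing mixed strategies with external regret $O(\sqrt{T\log A})$ and swap regret $O(\sqrt{TA\log A})$, respectively.*

**Lemma 8** (Brassard et al., 2002; Montanaro, 2015). *Suppose a unitary prepares a distribution and $f$ takes values in $[-1,1]$. Then $\mathbb Ef$ can be estimated within $\tau$, with probability at least $1-\delta$, from $O(\tau^{-1}\log(2/\delta))$ controlled applications of the unitary and its inverse.*

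**Lemma 9** (Duchi et al., 2013). *If an $\alpha$-locally private randomizer is applied to samples from $P$ and from $P'$, the KL divergence between its two output laws is at most $4(e^\alpha-1)^2\,\mathrm{TV}(P,P')^2$.*
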